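# Online ε-Greedy Reinforcement Learning Converges in Distribution, Almost Always

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constant step-size reinforcement learning along a single trajectory, with actions chosen ε-greedily from the current estimate. The resulting Markov kernels are discontinuous, and contraction arguments do not apply. We prove that, for Lebesgue-almost every discount factor and reward function, the iterates converge exponentially fast to a unique stationary distribution. This holds for tabular Q-learning, SARSA and Expected SARSA at every step-size. It also holds for unprojected SARSA with arbitrary linear features, under an explicit step-size bound. Rewards may be deterministic or discrete. The proof shows that runs sharing their randomness eventually make identical decisions. Finally, we show that "almost every" cannot be removed: on an eleven-state problem, the law of the Q-learning iterates has no limit.

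## 1 Introduction

A learning rule with a constant step-size does not settle on one value function, but its law may settle on one distribution. Amortila, Precup, Panangaden and Bellemare (2020) established this for synchronous tabular algorithms. They feed two runs the same transitions and show that the distance between the runs contracts. Online updates and function approximation were left for future work.

However, an agent that acts on its own estimates cannot simply be fed the same transitions twice. Two arbitrarily close estimates may rank a pair of actions differently, after which the runs visit different states and separate. With function approximation, this feedback produces *chattering*, in which the greedy policy keeps changing forever (Gordon, 1996). Sutton (1999) asked whether the chattering solution can be characterized theoretically.

In this work we develop a distributional theory for such agents. A concrete example is linear SARSA,

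$$
\theta_{n+1}=\theta_n+\alpha\,\phi(s_n,a_n)\big(R_n+\gamma\,\phi(s_{n+1},a_{n+1})^{\mathsf T}\theta_n-\phi(s_n,a_n)^{\mathsf T}\theta_n\big),
$$

where $a_{n+1}$ is ε-greedy for $\theta_n$. Our main contribution is to show that, for almost every discount factor and reward function, the weights, the state and the greedy policy converge jointly in distribution. The rate is exponential and the limit is independent of the initialization. The same holds for the standard tabular control algorithms. We need no projection, no smoothing of the policy and no reward density.

The difficulty is that the agent might steer itself exponentially close to ties between actions, again and again. We rule this out by treating the discount factor as a complex variable. At discount zero the algorithm only performs regression on the rewards, and analyticity carries this non-degeneracy to almost every other discount. Near-ties are therefore sparse. It follows that only subexponentially many sequences of greedy policies can occur, which is few enough for a union bound.

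We also show that the exceptional set is not an artefact of the proof. When actions have equal values, vanishing errors can drive the greedy policy through ever longer cycles, and the law of the iterates need not converge.

## 2 Background

We consider a finite Markov decision process (MDP) with states $\mathcal S$, action sets $\mathcal A(s)$ and state-action pairs $\mathcal Z$. Taking $z\in\mathcal Z$ produces an *outcome* $(s',\chi,\xi)$ from a fixed law depending on $z$. The next state is $s'$ and the reward is $r(z)+\xi$. The noise $\xi$ is bounded and otherwise arbitrary, and it may be zero. The flag $\chi\in\{0,1\}$ vanishes when an episode ends, in which case $s'$ starts the next episode.

**Assumption 2.1.** The uniformly random policy induces an irreducible aperiodic chain on $\mathcal S$.

The features $\phi(z)\in\mathbb R^d$ span $\mathbb R^d$ and have Euclidean norm $|\phi(z)|\le1$. They are the rows of a matrix $\Phi$. We write $\Pi$ for the set of deterministic policies, and $g_\theta\in\Pi$ for the greedy policy of $\Phi\theta$, with ties broken in a fixed order. The ε-greedy version of a policy takes a uniformly random action with probability $\varepsilon\in(0,1]$ and follows the policy otherwise.

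With $z_n=(s_n,a_n)$ and $g_n=g_{\theta_n}$, our algorithms have the form

$$
\theta_{n+1}=\theta_n+\alpha\,\phi(z_n)\big(r(z_n)+\xi_n+\gamma\chi_n\,\bar\phi_n^{\mathsf T}\theta_n-\phi(z_n)^{\mathsf T}\theta_n\big).\tag{1}
$$

| | Drawn ε-greedily from $g_n$ | $\bar\phi_n$ | $y_n$ |
|---|---|---|---|
| SARSA | $a_{n+1}$ | $\phi(z_{n+1})$ | $z_n$ |
| Q-learning | $a_n$ | $\phi(s_{n+1},g_n(s_{n+1}))$ | $s_n$ |
| Expected SARSA | $a_n$ | ε-greedy average of $\phi(s_{n+1},\cdot)$ | $s_n$ |

In each case $y_n$ lies in a finite set $\mathcal Y$, and $(\theta_n,y_n)$ is a Markov chain whose kernel we call $K$. We treat two settings, each for discounts $\gamma<\gamma_*$.

- **(T)** Any of the three algorithms with $\Phi=I$ and $\alpha\in(0,1]$. Here $\gamma_*=1$.
- **(L)** SARSA with arbitrary features and $\alpha\in(0,1)$. Here $\gamma_*=\big(1+\frac{\alpha^2}{1-\alpha}\big)^{-1/2}$.

For example, (L) with $\alpha=0.1$ allows discounts up to $0.994$.

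Let $\mathcal L$ consist of the nonzero differences $\phi(s,a)-\phi(s,a')$, normalized to unit length. Define

$$
\operatorname{gap}(\theta)=\min_{\ell\in\mathcal L}|\ell^{\mathsf T}\theta|,
$$

with $\min\emptyset=\infty$. If $|\theta-\theta'|<\operatorname{gap}(\theta)$, then $g_{\theta'}=g_\theta$.

### 2.1 The Wasserstein Metric

We write $\mathcal W$ for the 1-Wasserstein metric on laws of triples $(\theta,y,g)$, with cost

$$
|\theta-\theta'|+\mathbf 1\{(y,g)\ne(y',g')\}.
$$

It dominates the total variation distance between the laws of $(y,g)$. A law of $(\theta,y)$ is extended to triples by setting $g=g_\theta$. The constants $C,c>0$ may change from line to line.

## 3 Markov Chains on the Space of Weights

We construct all runs on one probability space. The *seed* $\omega_n$ contains an outcome for every pair, a uniformly random action for every state, and a coin that says "explore" with probability $\varepsilon$. All of these are independent. A *run* is a trajectory of (1) driven by the seeds.

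Fix $0<\gamma_1<\Gamma<\gamma_*$ and a bounded open box $\mathcal P\subset(0,\gamma_1)\times\mathbb R^{\mathcal Z}$ of parameters $p=(\gamma,r)$. Countably many such boxes cover all parameters, so it suffices to work in one.

### 3.1 Frozen runs

**Definition 3.1 (Itinerary).** An itinerary of length $n$ is a sequence $w=(y_0,g_0,\dots,g_{n-1})\in\mathcal Y\times\Pi^n$. Its *frozen run* from $x$ follows (1) from $\theta_0=x$, using the listed policies in place of the greedy ones.

Every run is the frozen run of its own itinerary. Frozen runs also make sense for a complex discount $t$. Given the seeds, $w$ determines a *word* $(z_m,\chi_m,\bar\phi_m)_{m<n}$ over a finite alphabet, and the frozen run ends at

$$
\theta_n^w=A_w(t)\,x+B_w(t)\,r+\zeta_w(t).\tag{2}
$$

The three coefficients are polynomials in $t$. The matrices $A_w$ and $B_w$ depend only on the word, while $\zeta_w$ collects the reward noise.

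If $t=0$, $r=\Phi u$ and there is no noise, then every update fixes $u$. Hence

$$
B_w(0)\,\Phi=I-A_w(0).\tag{3}
$$

**Lemma 3.1.** *There are $C_0$ and $q\in(0,1)$ such that, for all seeds, all itineraries and all complex $|t|\le\Gamma$,*

$$
\|A_w(t)\|\le C_0q^N,\qquad \|B_w(t)\|+|\zeta_w(t)|\le C_0,
$$

*whenever the word contains $N\ge0$ disjoint intervals in each of which every pair is updated.*

The proof is in Appendix A. In particular, runs started in a bounded set stay in a bounded set.

### 3.2 Forcing blocks

When the coin says "explore", $y_{n+1}$ depends only on $y_n$ and $\omega_n$. Copies in distinct states then move independently, so by Assumption 2.1 they meet with positive probability. We can merge all copies one at a time and then follow a path through all of $\mathcal Z$. This gives a length $L$ and a positive-probability event for $L$ consecutive seeds on which:

- every coin says "explore";
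- all initial values of $y$ merge;
- after they merge, every pair is updated.

A block $[iL,(i+1)L)$ is *forcing* if this event occurs on it.

Let $\mathbb P_k$ be the law of the seeds conditioned on the first $k\ge0$ blocks being forcing. Blocks are independent under $\mathbb P_k$. An event indexed by $n$ holds *with overwhelming probability* if its $\mathbb P_k$-probability is at least $1-Ce^{-cn}$, with constants independent of $k$.

Let $G(m,n)$ be the event that $[m,m+n)$ contains at least $c_0n$ forcing blocks. For small $c_0>0$, Hoeffding's inequality shows that $G(m,n)$ holds with overwhelming probability, uniformly in $m$. Put $\rho=q^{c_0}$, and call a word of length $n$ *contracting* if

$$
\sup_{|t|\le\Gamma}\|A_w(t)\|\le C_0\rho^n.
$$

On $G(m,n)$, every itinerary over $[m,m+n)$ has a contracting word.

Several events below quantify over initial weights and parameters. Once the discrete part of finitely many seeds is fixed, these events are semialgebraic, so they are jointly measurable.

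## 4 Convergence via Coalescence to a Stationary Distribution

**Theorem 4.1.** *Fix the outcome laws, the features, $\alpha$ and $\varepsilon$, in setting (T) or (L). For Lebesgue-almost every $(\gamma,r)\in(0,\gamma_*)\times\mathbb R^{\mathcal Z}$, the kernel $K$ has a unique stationary distribution $\psi_\alpha$. Moreover, for every ball $\Theta\subset\mathbb R^d$ there are $C,c>0$ such that:*

1. *With probability at least $1-Ce^{-cn}$, at every time $m\ge n$, all runs started in $\Theta\times\mathcal Y$ have the same $(y_m,g_m)$ and have weights within $e^{-cm}$ of one another.*
2. *For every initialization in $\Theta\times\mathcal Y$,*
$$
\mathcal W\big(\operatorname{Law}(\theta_n,y_n,g_n),\psi_\alpha\big)\le Ce^{-cn}.
$$

We first show that near-ties are sparse. We then strengthen this to an exponential bound on the probability of an exponentially small gap, from which a coupling follows.

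### 4.1 Near-ties are sparse

To a word and a comparison $\ell\in\mathcal L$ we attach the polynomial row vectors $v=\ell^{\mathsf T}A_w$ and $b=\ell^{\mathsf T}B_w$. By (3),

$$
\|A_w(0)\|\le\tfrac12\quad\Longrightarrow\quad |b(0)\Phi\ell|\ge\tfrac12.\tag{4}
$$

The key lemma says that the initial weights can be eliminated from $d+1$ well-separated comparisons without also eliminating the rewards.

**Lemma 4.1 (Elimination).** *There are integers $0<j_1<j_2<\cdots$ with the following property. Take $d+1$ contracting words whose lengths are distinct terms of this sequence, and a comparison for each. Let $(v_l,b_l)_{l=0}^d$ be the attached vectors. Then there are real polynomials $c_0,\dots,c_d$ such that*

$$
\sum_lc_lv_l\equiv0,\qquad\sum_lc_lb_l\not\equiv0.
$$

*Proof.* Choose $j_1$ with $C_0\rho^{j_1}\le1/2$. By (4), every contracting word of length at least $j_1$ has $|b(0)|\ge b_*:=1/(2\|\Phi\|)$.

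Suppose $j_i$ has been chosen. Consider the families of pairs $(v,b)$ that come from words of length at most $j_i$ and whose vectors $v$ are linearly independent over the field $\mathbb R(t)$. There are finitely many such families. For each, choose a matrix $X$ over $\mathbb R(t)$ with $vX=b$ for all its members, taking $X=0$ for the empty family.

Choose a circle about the origin, of radius in $(0,\Gamma]$, that avoids the poles of all these matrices. Let $H$ bound their norms on this circle. Choose $j_{i+1}>j_i$ with $HC_0\rho^{j_{i+1}}<b_*$.

Now order the given words by length. Let $v_k$ be the first vector in the span of its predecessors, say $v_k=\sum_{l<k}f_lv_l$ with $f_l\in\mathbb R(t)$. Suppose that also $b_k=\sum_{l<k}f_lb_l$. Then $b_k=v_kX$, where $X$ is the matrix chosen for the predecessors. Hence $|b_k|<b_*$ on the corresponding circle. But $b_k$ is a polynomial, so $b_k(0)$ is its average over that circle, which contradicts $|b_k(0)|\ge b_*$.

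The relation therefore fails for the $b_l$. Clearing denominators gives the polynomials. ∎

**Lemma 4.2 (Sparse near-ties).** *For almost every $p\in\mathcal P$ and every $\eta>0$, there are $\delta>0$ and an open ball $U\subset\mathcal P$ about $p$ with the following property. With overwhelming probability, every frozen run of length $n$, with any $x\in\mathbb R^d$ and any parameter in $U$, has gap at most $\delta$ at no more than $\eta n$ times.*

*Proof.* Fix one choice of polynomials in Lemma 4.1 for each tuple of words and comparisons. Consider an itinerary whose prefixes are contracting at times $n_0<\dots<n_d$ from the sequence $(j_i)$. By (2),

$$
\sum_lc_l(\gamma)\,\ell_l^{\mathsf T}\theta^w_{n_l}=D(\gamma,r),\tag{5}
$$

where the polynomial $D$ does not depend on $x$. Its coefficient of $r$ is $\sum_lc_lb_l$, so $D\not\equiv0$ whatever the noise.

Each seed sequence gives countably many such polynomials. By Fubini's theorem, for almost every $p$, almost surely none of them vanishes at $p$. Fix such a $p$.

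Choose $M\ge4d/\eta$. Take a set $\mathcal J$ of $M$ terms of $(j_i)$, so large that

$$
\mathbb P_k\Big(\bigcap_{j\in\mathcal J}G(m,j)\Big)\ge1-\eta/8\qquad\text{for all }m,k.
$$

Put $J=\max\mathcal J$. Call a time $m$ *good* if this intersection occurs and if every $D$ built from $\omega_m,\dots,\omega_{m+J-1}$ and times in $\mathcal J$ satisfies

$$
|D|>\delta\sum_l|c_l|\quad\text{throughout }U.\tag{6}
$$

Only finitely many $D$ are involved. By continuity, the unconditioned probability that (6) fails tends to zero as $\delta$ and $U$ shrink. Under $\mathbb P_k$, any $J$ consecutive seeds have a density with respect to their unconditioned law that is bounded uniformly in $k$ and $m$. We can therefore fix $\delta$ and $U$ so that each time is good with $\mathbb P_k$-probability at least $1-\eta/4$.

Goodness at times spaced $J+2L$ apart is independent. Apply Hoeffding's inequality in each residue class modulo $J+2L$. With overwhelming probability, at most $\eta n/2$ times in $[0,n)$ are bad.

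Let $\mathcal T\subset[0,n]$ be the set of times at which a given frozen run has gap at most $\delta$. If $m$ is good, apply (5) and (6) to the run restarted at $m$. They show that at most $d$ of the times $m+j$, $j\in\mathcal J$, lie in $\mathcal T$. Summing over $m$ gives

$$
M\,|\mathcal T\cap[J,n]|\le dn+M\eta n/2.
$$

Thus $|\mathcal T|\le J+3\eta n/4$, which is at most $\eta n$ for large $n$. ∎

### 4.2 Exponentially small gaps are exponentially unlikely

**Lemma 4.3 (Few itineraries).** *Let $p$ be as in Lemma 4.2, let $\eta>0$, and let $\Theta$ be a ball. There is an open ball $U$ about $p$ with the following property. With overwhelming probability, the runs started in $\Theta\times\mathcal Y$ with parameters in $U$ produce, altogether, at most $|\mathcal Y|\,|\Pi|^{2\eta n+1}$ itineraries of length $n$.*

*Proof.* Take $\delta$ and $U$ from Lemma 4.2. Consider two runs that share an itinerary $w$ of length $m$, with initial weights $x',x''\in\Theta$ and parameters $p',p''\in U$. By Lemma 3.1 and Cauchy's estimate, their weights at time $m$ differ by at most

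$$
\sup_{|t|\le\Gamma}\|A_w(t)\|\,|x'-x''|+C|p'-p''|.
$$

Shrink $U$ so that the second term is at most $\delta/2$. With overwhelming probability, $G(0,m)$ holds for all $m\ge\eta n$. For large $n$, the first term is then at most $\delta/2$ at all these times.

Arrange the realized itineraries in a tree for each $y_0$, and consider a node at depth $m\ge\eta n$. If one run through it has gap greater than $\delta$ at time $m$, then all runs through it have the same $g_m$, so the node has one child.

Each leaf is realized by a run. By Lemma 4.2, the path to any leaf therefore meets at most $2\eta n+1$ branching nodes. Since every node has at most $|\Pi|$ children, the bound follows. ∎

**Lemma 4.4 (Transversality).** *There are $C,\kappa>0$ such that, for all seeds, all $w$ with $\|A_w(0)\|\le1/2$, all $\ell\in\mathcal L$ and all $\delta\in(0,1)$,*

$$
\operatorname{Leb}\big\{(\gamma,r)\in\mathcal P:\ |\ell^{\mathsf T}(B_w(\gamma)r+\zeta_w(\gamma))|\le\delta\big\}\le C\delta^\kappa.
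$$

*Proof.* The polynomial $f(t)=b(t)\Phi\ell$ satisfies $|f|\le C$ on $|t|\le\Gamma$, and $|f(0)|\ge1/2$ by (4). Fix $\gamma_2\in(\gamma_1,\Gamma)$. By Jensen's formula, $f$ has at most $N$ zeros $t_i$ in $|t|<\gamma_2$, for a uniform $N\ge1$.

Divide $f$ by the Blaschke product of these zeros for that disc. The quotient $h$ has no zeros there, and satisfies $|h|\le C$ and $|h(0)|\ge1/2$. Harnack's inequality for $\log(C/|h|)$ gives $|h|\ge c$ on $|t|\le\gamma_1$. Hence $|f(t)|\ge c\prod_i|t-t_i|$ on this smaller disc, and

$$
\operatorname{Leb}\{\gamma\in(0,\gamma_1):|f(\gamma)|\le\sqrt\delta\}\le C\delta^{1/(2N)}.\tag{7}
$$

For every other $\gamma$, the expression in the lemma is affine in $r$, with gradient of norm at least $c\sqrt\delta$. The corresponding slab of rewards has measure at most $C\sqrt\delta$. ∎

**Proposition 4.1.** *For almost every $p$, every ball $\Theta$ and every $\lambda\in(0,1)$, there are $C,c>0$ such that, for all $k\ge0$ and $n\ge kL$,*

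$$
F_{k,n}(p):=\mathbb P_k\{\text{some run from }\Theta\times\mathcal Y\text{ has }\operatorname{gap}(\theta_n)\le\lambda^n\}\le Ce^{-cn}.
$$

*Proof.* It suffices to treat countably many balls and rational $\lambda\in(\rho,1)$, so fix one of each. The exponent $\kappa$ does not depend on $\eta$ or $U$. We may therefore choose $\eta$ with $|\Pi|^{2\eta}\lambda^\kappa<1$, and then take any ball $U$ provided by Lemma 4.3.

Fix seeds for which $G(0,n)$ and the conclusion of that lemma hold. Suppose a run with parameter $(\gamma,r)\in U$ has $\operatorname{gap}(\theta_n)\le\lambda^n$. By (2), its itinerary $w$ and some $\ell$ satisfy

$$
|\ell^{\mathsf T}(B_w(\gamma)r+\zeta_w(\gamma))|\le\lambda^n+C\rho^n\le C\lambda^n.
$$

The list of itineraries in Lemma 4.3 is common to all parameters in $U$. Sum Lemma 4.4 over this list and over $\ell$, and then average over the seeds. This gives

$$
\int_UF_{k,n}(p)\,dp\le Ce^{-cn}+C\big(|\Pi|^{2\eta}\lambda^\kappa\big)^n,
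$$

uniformly in $k$. For small $c'>0$, the function $\sum_n\sum_{k\le n/L}e^{c'n}F_{k,n}$ is thus integrable on $U$, and so it is finite almost everywhere there. Countably many of these balls $U$ cover almost all of $\mathcal P$. ∎

### 4.3 The coupling

*Proof (of Theorem 4.1).* Fix a parameter satisfying Proposition 4.1. Let $\Theta'$ be a ball containing all iterates of all runs from $\Theta$, and fix $\lambda\in(\rho,1)$.

**One attempt.** Let $k$ be large. An *attempt* fails at time $kL$ if one of the first $k$ blocks is not forcing. Otherwise it fails at the first $n\ge kL$ at which $G(0,n)$ fails or some run from $\Theta'\times\mathcal Y$ has gap at most $\lambda^n$. Let $\tau\le\infty$ be the failure time. The event $\{\tau=n\}$ depends only on $\omega_0,\dots,\omega_{n-1}$.

The constants in Proposition 4.1 do not depend on $k$. For large $k$, a union bound therefore gives $\mathbb P_k(\tau=\infty)\ge1/2$. Once such a $k$ is fixed,

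$$
\mathbb P(\tau=\infty)>0,\qquad\mathbb P(\tau=n)\le Ce^{-cn}.\tag{8}
$$

We claim that, for $kL\le n<\tau$, all runs from $\Theta'\times\mathcal Y$ share $(y_n,g_n)$ and are less than $\lambda^n$ apart. Assume this at the earlier times in this range. Together with the forcing blocks, it implies that all runs make the same transitions during $[L,n)$. In particular they share $y_n$.

For SARSA, the runs have the same word on $[L,n)$. By Lemma 3.1 and $G(0,n)$, their weights are at most $Cq^{c_0n-1}\le C'\rho^n$ apart, with $C'$ independent of $k$. For Q-learning and Expected SARSA, the bootstrapped value is a 1-Lipschitz function of $\theta$ in the supremum norm. The tabular argument of Appendix A then applies to the difference of two runs and gives the same bound.

If $k$ was chosen large enough, $C'\rho^n<\lambda^n$. All gaps exceed $\lambda^n$, so the greedy policies agree. This proves the claim.

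**Repeated attempts.** After each failure, start a new attempt with the remaining seeds, realigning the blocks. The runs from $\Theta$ are still in $\Theta'$, and the attempts are independent and identically distributed.

By (8), $\mathbb E[e^{c\tau};\tau<\infty]<1$ for small $c>0$. The total duration $T$ of the failed attempts therefore has a finite exponential moment. On $\{T\le n/2\}$, with $n\ge2kL$, the claim holds at every time $m\ge n$ with distance at most $\lambda^{m/2}$. This proves part 1.

**The limit.** Let $\mu_n$ be the law of $(\theta_n,y_n,g_n)$. Compare a run with one started from the time-one law. Part 1 for $\Theta'$ and boundedness give $\mathcal W(\mu_n,\mu_{n+1})\le Ce^{-cn}$. By completeness, there is a compactly supported $\psi_\alpha$ with

$$
\mathcal W(\mu_n,\psi_\alpha)\le Ce^{-c_1n}
$$

for some $c_1>0$. By part 1, this limit is the same for all initializations.

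**Stationarity.** Since $K$ is discontinuous, this needs a separate argument. Apply Proposition 4.1 with $k=0$ and a new $\lambda\in(e^{-c_1},1)$. The gap is 1-Lipschitz, so

$$
\psi_\alpha\{\operatorname{gap}\le\lambda^n/2\}\le\mu_n\{\operatorname{gap}\le\lambda^n\}+2\lambda^{-n}\mathcal W(\mu_n,\psi_\alpha)\le Ce^{-cn}.\tag{9}
$$

Hence $\psi_\alpha\{\operatorname{gap}=0\}=0$. The closed set $\{g=g_\theta\}\cup\{\operatorname{gap}=0\}$ carries every $\mu_n$, so $g=g_\theta$ almost surely under $\psi_\alpha$.

For bounded continuous $f(\theta,y)$, the function $Kf$ is continuous wherever the gap is positive. Therefore

$$
\psi_\alpha(Kf)=\lim_n\mu_n(Kf)=\lim_n\mu_{n+1}(f)=\psi_\alpha(f).
$$

Finally, $K^nf\to\psi_\alpha(f)$ pointwise. By dominated convergence, every initial law converges weakly to $\psi_\alpha$, which gives uniqueness. ∎

### 4.4 Fixed reward functions

In some cases only the discount factor needs to be generic.

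**Theorem 4.2.** *Suppose $\xi\equiv0$ and $r=\Phi u$ with $\operatorname{gap}(u)>0$. Then the conclusions of Theorem 4.1 hold for almost every $\gamma\in(0,\gamma_*)$. In particular, this covers every tabular MDP satisfying Assumption 2.1 whose rewards are deterministic and differ between the actions of each state.*

*Proof.* Keep $r$ fixed and replace the vector $b(t)$ by the scalar $b(t)r$. By (3), $b(0)r=\ell^{\mathsf T}u-v(0)u$. Its modulus is at least $\operatorname{gap}(u)/2$ for all sufficiently long contracting words.

This bound replaces (4) in Lemma 4.1. Since $\zeta_w=0$, the polynomial $D=\sum_lc_lb_lr$ in (5) is a nonzero polynomial in $\gamma$ alone. Lemma 4.4 is replaced by (7), applied to $f=br$. The remaining arguments are unchanged, with $U$ an interval. ∎

## 5 The Stationary Distributions

For ε-greedy linear SARSA, the expected update need not have a fixed point (de Farias and Van Roy, 2000). The stationary distribution describes the long-run behaviour even then.

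**Corollary 5.1 (Chattering has fixed frequencies).** *For the parameters of Theorem 4.1 or 4.2:*

1. *There are $C,c>0$ with $\psi_\alpha\{\operatorname{gap}\le\delta\}\le C\delta^c$ for all $\delta>0$.*
2. *For every initialization and every continuous $f$, almost surely*
$$
\frac1n\sum_{m<n}f(\theta_m,y_m,g_m)\longrightarrow\psi_\alpha(f).
$$

*Proof.* Part 1 follows from (9). A unique stationary distribution is ergodic, so Birkhoff's theorem gives part 2 for a run started from $\psi_\alpha$. Theorem 4.1(1) transfers it to any other run driven by the same seeds. ∎

Thus each policy is greedy for a deterministic long-run fraction of the time, and the averaged weights converge almost surely. Neither limit depends on the initialization.

## 6 Non-Convergence via Ties: Q-Learning

**Theorem 6.1.** *For every $\alpha,\varepsilon,\gamma\in(0,1)$, there is an eleven-state episodic MDP satisfying Assumption 2.1, and an initial table $Q_0$, for which the law of the ε-greedy Q-learning iterate $Q_n$ does not converge weakly.*

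Put $\nu=\varepsilon/2$ and $\beta=1-\alpha$. The states are $u_0,u_1,o$, together with $c_i$ and $h_i$ for $i\in\mathbb Z/4$. Each episode starts at $u_0$ or $u_1$ with equal probability. State $u_0$ has actions $0,2$, and state $u_1$ has actions $1,3$. We write $(u,i)$ for the pair with action $i$.

| Pair | Reward | Transition |
|---|---|---|
| $(u,i)$ | $0$ | $c_i$ with probability $\nu/8$, $h_i$ with probability $1/2$, otherwise end |
| $c_i$ (one action) | $0$ | end |
| $(h_i,\text{stop})$ | $0$ | end |
| $(h_i,\text{go})$ | $-2$ | $c_{i+1}$ or $o$, equally likely |
| $o$ (one action) | $\pm1$, equally likely | end |

The uniform policy reaches every state and can return from $u_0$ to $u_0$ in one step, so Assumption 2.1 holds. For a large integer $R$, initialize

$$
Q(c_0)=Q(u,0)=-\beta^R,\qquad Q(c_i)=Q(u,i)=-1\quad(i\ne0),
$$
$$
Q(h_i,\text{stop})=Q(o)=0,\qquad Q(h_i,\text{go})=-2.
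$$

All four actions $(u,i)$ have true value zero. The agent prefers the one whose state $c_i$ has been visited more often. This preference produces more visits to $c_i$, and still more to $c_{i+1}$. The differences between visit counts therefore spiral outwards, and each greedy policy lasts about three times as long as the previous one. The correlation between $Q(h_0,\text{go})$ and $Q(o)$ depends on the current policy, so it never settles. Appendix B gives the proof.

## 7 Related Work

The question and the same-sampling coupling come from Amortila et al. (2020), who build on Dieuleveut, Durmus and Bach (2020). Later work treats Markovian linear stochastic approximation (Huo, Chen and Xie, 2023), asynchronous Q-learning (Y. Zhang and Xie, 2024) and small step-size limits (Y. Zhang et al., 2024; Y. Zhang and Xie, 2026). In these works the data process does not depend on the iterates. Allmeier and Gast (2024) allow such dependence under smoothness assumptions.

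For linear SARSA, convergence to a point is known when the policy is Lipschitz in the weights with a small constant (Perkins and Precup, 2003; Melo, Meyn and Ribeiro, 2008; Zou, Xu and Liang, 2019). Gordon (2001) proves convergence to a region when the policy is held fixed within episodes. S. Zhang, Tachet des Combes and Laroche (2023) do so for projected SARSA with Lipschitz policies. Gopalan and Thoppe (2022) describe ε-greedy methods with decaying step-sizes and idealized replay through differential inclusions. We know of no earlier theorem giving a unique limiting distribution for the online ε-greedy algorithms considered here.

Classical theory for random contractions with place-dependent probabilities assumes Dini continuity (Barnsley et al., 1988). Continuity alone does not ensure uniqueness (Stenflo, 2001).

The strategy of counting itineraries and then excluding a null set of parameters is borrowed from the theory of deterministic piecewise contractions (Nogueira, Pires and Rosales, 2018; Gaivão, 2022; Gaivão and Pires, 2024). Bounding itinerary growth by local multiplicity also appears in Buzzi (2001). Our system is random, contracts only on forcing blocks, and has decision boundaries that the parameters do not move. Lemmas 4.1 and 4.2 address these differences. Estimate (7) is a standard bound of Cartan type.

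Lemma 3.1 is only a tool, and we claim no novelty for it. Its proof follows the worst-case analysis of Schapire and Warmuth (1996) and arguments for products of contractions (Amemiya and Ando, 1965; Meshulam, 1996).

## 8 Conclusion and Future Work

For almost every discount factor and reward function, online ε-greedy learning with a constant step-size forgets its initialization and converges in distribution. This includes linear SARSA, even when it chatters. On exceptional problems, convergence can fail already in the tabular case.

Our constants are not explicit, and the theorems do not certify a prescribed pair $(\gamma,r)$. A checkable description of the exceptional set would be valuable. We have also not bounded the quality of the policies that carry stationary mass. Eligibility traces, Double Q-learning and off-policy function approximation are not covered and would need further arguments.

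## Appendix A: Proofs of Section 3

We prove Lemma 3.1. By linearity, it suffices to show that the reward-free recursion contracts, and that the *response* from $x=0$ to rewards of modulus at most one is bounded.

**Setting (T).** Each $\bar\phi_n$ is a probability vector, so the reward-free updates do not increase $\|x\|_\infty$. An updated coordinate has modulus at most $(1-\alpha+\alpha\Gamma)\|x\|_\infty$. An interval that updates every pair therefore contracts by this factor. With rewards, the ball $\|x\|_\infty\le1/(1-\Gamma)$ is invariant.

**Setting (L).** Define norms on $\mathbb C^d$ by

$$
\|x\|_z^2=|x|^2-\alpha|\phi(z)^{\mathsf T}x|^2.
$$

These satisfy $(1-\alpha)|x|^2\le\|x\|_z^2\le|x|^2$.

*Step 1: dissipation.* A reward-free transition $z\to z'$ sends $x$ to $x'=x-\alpha\phi(z)\delta$, where $\delta=u-t\chi\phi(z')^{\mathsf T}x$ and $u=\phi(z)^{\mathsf T}x$. Put $u'=\phi(z')^{\mathsf T}x'$. Expanding $|x'|^2$ and using $2\operatorname{Re}(\bar u\delta)=|u|^2+|\delta|^2-|u-\delta|^2$ gives

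$$
\|x'\|_{z'}^2\le\|x\|_z^2-\alpha\big(|u'|^2+(1-\alpha)|\delta|^2-|u-\delta|^2\big).
$$

We have $|\phi(z')^{\mathsf T}x|\le|u'|+\alpha|\delta|$. By Cauchy–Schwarz,

$$
|u-\delta|^2\le(\Gamma/\gamma_*)^2\big(|u'|^2+(1-\alpha)|\delta|^2\big).
$$

Both $|u|$ and $|\phi(z')^{\mathsf T}x|$ are at most $|u'|+2|\delta|$. Since $\Gamma<\gamma_*$, it follows that

$$
\|x'\|_{z'}^2\le\|x\|_z^2-c\big(|\phi(z)^{\mathsf T}x|^2+|\phi(z')^{\mathsf T}x|^2\big).\tag{10}
$$

*Step 2: contraction.* For $T\subset\mathcal Z$, let $W_T$ be the complex span of $\phi(T)$. Paths within $T$ preserve $W_T$. We claim there is $q<1$ such that every path with at least one transition and visited set $T$ contracts $W_T$ by the factor $q$, in the norms of its endpoints.

Suppose not. Then for some $T$ there are such paths, discounts $|t_j|\le\Gamma$ and vectors $x_j\to x\ne0$ in $W_T$ whose total dissipation in (10) tends to zero. Some $z\in T$ has $\phi(z)^{\mathsf T}x\ne0$.

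On path $j$, consider the first transition with an endpoint of this kind. All earlier transitions fix $x$. By (10), the iterate just before that transition is within $C|x_j-x|$ of $x$. Its dissipation is therefore bounded away from zero, a contradiction.

Taking $T=\mathcal Z$ gives the bound on $A_w$.

*Step 3: bounded response.* Let $H_j$ be the supremum of the response, in the endpoint norm, over paths visiting at most $j$ pairs. Put $H_0=0$. Given a path with visited set $T$ of size $j$, cut it successively into the shortest nonempty segments that visit all of $T$, followed by a remainder.

The remainder either has no transitions or visits fewer than $j$ pairs. The same is true of each segment once its last transition is removed. Each segment therefore contributes a vector in $W_T$ of norm at most $H_{j-1}+1$, and every later segment contracts this vector by $q$. Hence

$$
H_j\le H_{j-1}+\frac{H_{j-1}+1}{1-q},
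$$

so $H_{|\mathcal Z|}<\infty$. ∎

## Appendix B: Proofs of Section 6

We prove Theorem 6.1. Notation is local to this appendix, and $m$ counts episodes.

At all times $Q(h_i,\text{stop})=0$, $|Q(o)|\le1$ and $Q(h_i,\text{go})\le-1$. Thus "go" is always taken with probability $\nu$, and the episode lengths are i.i.d. Let $\bar L\ge1$ be their mean.

Let $N_i(m)$ count the visits to $c_i$ before episode $m$, with $R$ added when $i=0$. Then $Q(c_i)=-\beta^{N_i}$. Put $X=N_0-N_2$ and $Y=N_1-N_3$.

Let $\sigma=1$ if action $0$ is greedy at $u_0$, and $\sigma=-1$ otherwise. Define $\tau$ likewise for action $1$ at $u_1$. An episode starts with action $i$ with conditional probability $\pi_i$, equal to $(1-\nu)/2$ if $i$ is greedy and $\nu/2$ otherwise.

The conditional mean increment of $N_i$ is $\nu\pi_i/8+\nu\pi_{i-1}/4$. The drift of $(X,Y)$ is therefore

$$
\kappa\,(\sigma-2\tau,\ \tau+2\sigma),\qquad\kappa=\nu(1-2\nu)/16>0.\tag{11}
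$$

For each $i$, consider three counts: uses of $(u,i)$, transitions $(u,i)\to c_i$, and visits to $c_i$. Let $\mathcal E$ be the event that, for all $m$, each count is within $\Delta_m=(R+m)^{2/3}$ of its compensator. By Azuma's inequality and a union bound, $\mathbb P(\mathcal E)\to1$ as $R\to\infty$. We work on $\mathcal E$, with implicit constants independent of $R$ and $m$.

**Step 1: the greedy actions follow the counts.** Let $T_i(j,m)$ count the uses of $(u,i)$ in episodes $[j,m)$. Unrolling the update gives

$$
-Q(u,i)=\beta^{N_i(0)+T_i(0,m)}+\alpha\gamma\sum_j\beta^{N_i(j)+T_i(j+1,m)},
$$

where the sum is over episodes $j<m$ containing $(u,i)\to c_i$.

The count $T_i$ has conditional rate at least $\nu/2$, while $N_i$ has rate at most $3\nu/16$. So each of the at most $m+1$ terms is at most $\beta^{N_i(m)-O(\Delta_m)}$.

The transition $(u,i)\to c_i$ has rate at least $\nu^2/16$. So either it occurred in the last $O(\Delta_m)$ episodes, or $m=O(\Delta_m)$. In both cases some term is at least $\beta^{N_i(m)+O(\Delta_m)}$.

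Hence $Q(u,i)=-\beta^{N_i(m)+O(\Delta_m)}$. For a constant $C_1$, it follows that

$$
|X|>C_1\Delta_m\Rightarrow\sigma=\operatorname{sgn}X,\qquad|Y|>C_1\Delta_m\Rightarrow\tau=\operatorname{sgn}Y.\tag{12}
$$

**Step 2: the counts spiral.** Put $R_k=3^kR$ and $E_k=R_k^{2/3}$. Choose $C_2\ge1$ so that $C_1\Delta_m\le C_2E_k$ whenever $m\le2R_k/\kappa$. In this range, increments of $(X,Y)$ equal the summed drift (11) up to $O(E_k)$. Both (11) and (12) are invariant under the quarter turn $(X,Y,\sigma,\tau)\mapsto(Y,-X,\tau,-\sigma)$.

Suppose that at an episode $m_k\le0.6R_k/\kappa$, after $k$ quarter turns of the coordinates, we have

$$
X=\rho_k\in[0.9R_k,\,1.1R_k],\qquad|Y|\le C_2E_k.
$$

This holds for $k=0$ with $m_0=0$ and $\rho_0=R$. Let $m_{k+1}$ be the first later episode with $X\le C_2E_k$.

Until then $\sigma=1$, so $Y$ has drift at least $\kappa$. After $O(E_k)$ episodes, $Y$ exceeds $C_2E_k$ and stays above it. From that point $\tau=1$ and the drift is $\kappa(-1,3)$. Consequently,

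$$
m_{k+1}=m_k+\rho_k/\kappa+O(E_k)<2R_k/\kappa.
$$

At episode $m_{k+1}$ we have $|X|\le C_2E_k$ and $\rho_{k+1}:=Y=3\rho_k+O(E_k)$. Summing the errors gives

$$
\rho_k=R_k\big(1+O(R^{-1/3})\big),\qquad m_k=\frac{R_k-R}{2\kappa}+O(R_kR^{-1/3}).
$$

This closes the induction when $R$ is large.

Return to the original coordinates. For large $k$, throughout the episodes $[0.7R_k/\kappa,\,1.3R_k/\kappa]$, we have $\sigma=1$ if $k\equiv0$ and $\sigma=-1$ if $k\equiv2\pmod4$.

**Step 3: the law of $Q$ detects the spiral.** Put $W=Q(o)$, $V=Q(h_0,\text{go})+2$ and $f(Q)=VW$. Then $|f|\le1$ along the process.

An episode visits $o$ with probability $\bar p=\nu/4$. It contains $h_0\to o$ with conditional probability $p=\nu\pi_0/4$, and $h_0\to c_1$ with the same probability. Since $Q(c_1)\to0$, the conditional mean increments of $W^2$ and $f$ over one episode are, respectively,

$$
\bar p\big(\alpha^2-(1-\beta^2)W^2\big),\qquad\alpha\big(p\beta\gamma W^2-(p(1+\beta)+\bar p)f\big)+o(1).
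$$

Both quantities are bounded. By the martingale law of large numbers, their drifts average to zero over windows whose length is proportional to their endpoint. On such windows with constant $p$, the episode averages of $W^2$ and $f$ therefore tend to

$$
v=\frac{\alpha}{1+\beta},\qquad F(p)=\frac{p\beta\gamma v}{p(1+\beta)+\bar p}<\frac{\gamma v}2.
$$

Within an episode, $f(Q_n)$ can differ from its starting value only at a third step following $(h_0,\text{go})$. Its sum over the steps of the episode thus has conditional mean $\bar Lf+\alpha p(\gamma W^2-2f)+o(1)$. So the per-step average tends to

$$
H(p)=\Big(1-\frac{2\alpha p}{\bar L}\Big)F(p)+\frac{2\alpha p}{\bar L}\cdot\frac{\gamma v}2.
$$

This is strictly increasing in $p$, because $F$ is increasing and $F<\gamma v/2$. Let $H_+>H_-$ be its values for $\sigma=\pm1$. They do not depend on $R$.

Finally, average $f(Q_n)$ over the deterministic windows of steps

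$$
[\,0.8\bar LR_k/\kappa,\ 1.2\bar LR_k/\kappa\,].
$$

By the law of large numbers for episode lengths, these eventually lie inside the episode windows of Step 2. Almost surely on $\mathcal E$, the averages tend to $H_+$ along $k\equiv0$ and to $H_-$ along $k\equiv2\pmod4$. Their expectations therefore differ asymptotically by at least

$$
(H_+-H_-)\,\mathbb P(\mathcal E)-2\,\mathbb P(\mathcal E^c),
$$

which is positive for large $R$. Hence $\mathbb Ef(Q_n)$ has no limit. Since $f$ is continuous and the iterates are bounded, the law of $Q_n$ does not converge weakly. ∎
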